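\documentclass{amsart}
\usepackage{amssymb}

\title[Diffusion Limit for the Critical Swendsen-Wang Algorithm]{Diffusion Limit of Magnetization under the Critical Swendsen-Wang Algorithm, in the Curie-Weiss Model and on Random Regular Graphs of Degree at Least 18}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Real}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\gauss}{\mathsf n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{abstract}
We obtain a diffusion limit theorem for the absolute magnetization driven by the stationary Swendsen-Wang algorithm, throughout the critical window of the zero-field Curie-Weiss model. The time scale is $n^{1/4}$, and the square of the limit is a time-changed reflected Ornstein-Uhlenbeck process. For this model we also determine the limits of the leading eigenvalues and of the worst-case total variation distance, so the mixing time has exact asymptotics and there is no cutoff. The same stationary limit holds for the critical Ising model on a random $d$-regular graph with fixed $d\ge18$, where the whole chain relaxes from warm starts on the time scale $n^{1/4}$. For every $d\ge3$ the relaxation time is at least of this order.
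\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Curie-Weiss model is the usual first test of how a phase transition affects a sampling algorithm; see~\cite{ellis} for its equilibrium theory. It belongs to the family of zero-field Ising measures
\begin{align*}
\pi(\sigma)\propto\exp\Big(b\sum_{vw\in E(G)}\sigma_v\sigma_w\Big),\qquad \sigma\in\{-1,1\}^n,
\end{align*}
where $G$ is a graph on $n$ vertices and $b>0$. The Curie-Weiss model is the case $G=K_n$, $b=\beta/n$, and it is critical at $\beta=1$. The \emph{magnetization} is $M(\sigma)=\sum_v\sigma_v$.

A scaling limit for the magnetization identifies both the time scale of a Markov chain Monte Carlo method and the motion that slows it down. Bierkens and Roberts~\cite{BR} found such limits for the Metropolis-Hastings algorithm and its lifted version at supercritical and critical temperatures. Lu~\cite{Lu} considered Metropolis-Hastings at subcritical temperatures in a nonzero field. Near the critical temperature, however, simulations commonly use the cluster algorithm of Swendsen and Wang~\cite{SW}. Its mean-field slowing down was studied by physicists in~\cite{RTK,PBKD}. Long, Nachmias, Ning and Peres~\cite{LNNP} proved that its mixing time on $K_n$ is of order $1$, $n^{1/4}$ and $\log n$ above, at and below the critical temperature. A polynomial upper bound holds on every graph~\cite{GJ}. We know of no earlier scaling limit for the critical chain, and of no earlier identification of its time scale on random regular graphs.

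Here we find the limit throughout the critical window of the Curie-Weiss model, and we deduce the exact asymptotics of the spectral gap and of the mixing time. The proof does not use~\cite{LNNP}. We then show that the stationary limit is not special to the complete graph. On a critical random $d$-regular graph with $d\ge18$, where the magnetization is not a Markov chain, it holds with $n$ replaced by $n(d-1)(d-2)/d^2$.

Sec.~\ref{sec:results} describes the algorithm and the limit, and states the theorems. Sec.~\ref{sec:clusters} gives concentration results for cluster sizes, Sec.~\ref{sec:regular} gives the further estimates needed on regular graphs, and Sec.~\ref{sec:forms} completes the proofs.

\section{Diffusion Approximations to Critical Magnetization}
\label{sec:results}

\subsection{Fluctuations of Magnetization}
We consider two cases.
\begin{itemize}
\item[(CW)] $G=K_n$ and $b=\beta/n$, with $\beta=1+(\kappa+o(1))n^{-1/2}$ and $\kappa\in\Real$ fixed. Put $\alpha=\nu=1$.
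\item[(RR)] $G$ is a uniformly random simple $d$-regular graph, with $d\ge3$ fixed and $dn$ even, and $\theta:=\tanh b=1/(d-1)$. Put $\kappa=0$, $\alpha=(d-1)(d-2)/d^2$ and $\nu=(d-2)/d$.
\end{itemize}
The time scale, the unit of magnetization and the scaled magnetization are
\begin{align*}
\tau=(\alpha n)^{1/4},\qquad u=n/\tau,\qquad X=M/u.
\end{align*}
Let $\varrho$ be the probability density on $\Real$ proportional to $\exp(\kappa x^2/2-x^4/12)$, and let $\mu=2\varrho\,dx$ on $[0,\infty)$. In case (CW) it is classical that the law of $X$ tends to $\varrho$~\cite{ellis}. Stirling's formula gives the local form
\begin{align}
\label{eqn:local}
\pi(M=a)=(2+o(1))\,\varrho(a/u)/u,
\end{align}
uniformly for $a\equiv n \pmod 2$ with $a/u$ bounded.

\subsection{Swendsen-Wang Algorithm}
From $\sigma$, keep each edge whose ends have equal spins with probability $p=1-e^{-2b}$, independently. Call the resulting graph $\omega$ and its components \emph{clusters}. Then give the clusters independent uniform signs, which produces the next state $\sigma'$.

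If $\sigma\sim\pi$, then $\sigma$ and $\sigma'$ are independent and identically distributed given $\omega$~\cite{ES}. So the transition operator $P$ is self-adjoint and nonnegative on $L^2(\pi)$, and its Dirichlet form is
\begin{align*}
\cE(f)=\langle f,(I-P)f\rangle=E\Var(f(\sigma)\mid\omega).
\end{align*}
Write $0=\gamma_0<\gamma_1\le\gamma_2\le\cdots$ for the eigenvalues of $I-P$. Every function $Pf$ is even in $\sigma$. The sign of $M$ is forgotten in one step, so the process to study is
\begin{align*}
Y^n(t)=|X(\sigma_{\lfloor t\tau\rfloor})|,
\end{align*}
where $(\sigma_k)$ is the stationary chain.

\subsection{The Limiting Diffusion}
On $L^2(\mu)$ consider the form
\begin{align*}
\cD(F)=\int_0^\infty\frac{F'(x)^2}{x}\,\mu(dx),
\end{align*}
defined on all locally absolutely continuous $F\in L^2(\mu)$ for which it is finite. It is the Dirichlet form of a diffusion $Y$ on $[0,\infty)$, instantaneously reflected at $0$, with generator
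\begin{align}
\label{eqn:generator}
\cL F=\frac1xF''+\Big(\kappa-\frac{x^2}{3}-\frac1{x^2}\Big)F'.
\end{align}
In the variable $z=x^2$ this is $4\sqrt z\,[\partial_z^2+(\kappa/2-z/6)\partial_z]$. Thus $Y^2$ is a time change of a reflected Ornstein-Uhlenbeck process.

By Feller's test, $0$ is a regular boundary and $\infty$ is an entrance boundary. Hence $-\cL$ has discrete spectrum $0=\lambda_0<\lambda_1<\cdots$, and the transition kernel $P_t(x,\cdot)$ has a jointly continuous positive density with respect to $\mu$; see~\cite{McKean} and \cite[Sec.~4.11]{IM}. Put
\begin{align*}
D(t)=\sup_{x\ge0}\|P_t(x,\cdot)-\mu\|_{TV}.
\end{align*}

\subsection{Diffusion Approximation Theorems}

\begin{thm}
\label{thm:main}
In case (CW), and in case (RR) with $d\ge18$, $Y^n$ converges weakly in $D([0,\infty),\Real)$ to the stationary diffusion $Y$. In case (RR), this means that the conditional law of $Y^n$ given $G$ converges in probability.
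\end{thm}

\begin{thm}
\label{thm:CW}
In case (CW), $n^{1/4}\gamma_j\to\lambda_j$ for every $j$, and
\begin{align*}
\max_\sigma\big\|P^{\lfloor tn^{1/4}\rfloor}(\sigma,\cdot)-\pi\big\|_{TV}\to D(t)\qquad\text{for every }t>0.
\end{align*}
The function $D$ is continuous and decreases strictly from $1$ to $0$. Hence for $0<\epsilon<1$ the $\epsilon$-mixing time is $(D^{-1}(\epsilon)+o(1))n^{1/4}$, and there is no cutoff.
\end{thm}

\begin{thm}
\label{thm:RR}
In case (RR), $\tau\gamma_j\le\lambda_j+o_P(1)$ for every $j$ and every $d\ge3$. If $d\ge18$, then for every $t>0$,
\begin{align*}
\sup_{|g|\le1}\big\|P^{\lfloor t\tau\rfloor}g-\pi(g)\big\|_{L^2(\pi)}\le e^{-\lambda_1t}+o_P(1),
\end{align*}
where $g$ ranges over all functions of the spin configuration.
\end{thm}

The last bound gives mixing in $O(n^{1/4})$ steps from any initial law with bounded density relative to $\pi$. We do not prove a worst-case upper bound in case (RR). The condition $d\ge18$ enters only through Lemma~\ref{lem:poincare}.

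A direct computation of the generator would need the mean size of a barely supercritical giant cluster to a precision much finer than its standard deviation. We instead prove convergence of Dirichlet forms, a method used for Metropolis algorithms in~\cite{ZBK}. Its main input is a law of large numbers for the clusters other than the giant.

\section{Concentration of Cluster Sizes}
\label{sec:clusters}

We use three more scales,
\begin{align*}
h=\tau^{-1/2}\asymp n^{-1/8},\qquad s=uh\asymp n^{5/8},\qquad \ell=n/\tau^2\asymp n^{1/2}.
\end{align*}
Constants and error terms may depend on $d$, $\kappa$ and fixed parameters such as $K,L,\delta$, and are otherwise uniform. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

In case (CW), let $\bP$ be the law of a stationary step $(\sigma,\omega,\sigma')$. In case (RR), we use the configuration model, a uniform pairing of $dn$ half-edges, and set
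\begin{align*}
Z_a(G)=2^{-n}\sum_{\sigma:M=a}\ \prod_{vw\in E(G)}(1+\theta\sigma_v\sigma_w),\qquad Z=\sum_aZ_a.
\end{align*}
Under $\bP$, the graph has density $Z/EZ$ relative to the configuration model, and given $G$ we take a stationary step. The symbols $\pi$, $P$, $\cE$ always refer to the given graph. We write $X'=X(\sigma')$.

For $\eps=\nu y/\tau$, a \emph{graph of type $(m,y)$} means the following. In case (CW) it is the binomial random graph on $m$ vertices with edge probability $q=(1+\eps)/m$. In case (RR) it is a uniform partial pairing, with $r$ pairs, of the $dm$ half-edges of $m$ vertices, where $\rho:=2r/(dm)=(1+\eps)/(d-1)$. We always have $m=(\frac12+o(1))n$ and $y$ bounded. Given the component of a vertex, with $k$ vertices, the rest is again such a graph, and $\eps$ changes by $O(k/n)$ when $k=o(n)$.

\begin{lem}
\label{lem:classes}
Condition on $\sigma$ with $|X|\le K$, and in case (RR) also on the numbers of edges of $\omega$ in the two spin classes. Under $\bP$, the restrictions of $\omega$ to these classes have types $(m_\pm,y_\pm)$, where $m_\pm=(n\pm M)/2$ and, w.o.p., $y_\pm=\pm X+o(1)$.
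\end{lem}

\begin{proof}
In case (CW), $m_\pm p=1\pm M/n+O(n^{-1/2})$. In case (RR), the law given $\sigma$ is invariant under permutations of the half-edges within a class, so the partial pairings are uniform. Let $j$ be the number of edges of $G$ between the classes. The ratio of the probabilities of $j+2$ and $j$ is
\begin{align*}
\Big(\frac{1-\theta}{1+\theta}\Big)^2\frac{(dm_+-j)(dm_--j)}{(j+1)(j+2)}.
\end{align*}
Its logarithm has derivative at most $-c/n$, and vanishes at $(1-\theta)dn/4+O(\sqrt n)$. Hence
\begin{align}
\label{eqn:cut}
j=(1-\theta)dn/4+O(\sqrt n\log n)\qquad\text{w.o.p.}
\end{align}
Each of the $(dm_\pm-j)/2$ edges inside a class is kept with probability $p=2\theta/(1+\theta)$. Since $(1-\theta)/(1+\theta)=\nu$, this gives $\eps_\pm=\pm\nu M/n+O(n^{-1/2}\log n)$ w.o.p.
\end{proof}

\begin{lem}
\label{lem:trees}
Let $T_k$ count the tree components of size $k$ in a graph of type $(m,y)$. There are positive $c_k\sim(2\pi\alpha)^{-1/2}k^{-5/2}$ such that, for $k,k'\le L\ell$,
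\begin{align*}
ET_k&=(1+O(n^{-1/4}))\,m\,c_k\,e^{-y^2k/(2\ell)},\\
\Cov(T_k,T_{k'})&=1_{\{k=k'\}}ET_k+O(n^{-1/4})\,ET_k\,ET_{k'}.
\end{align*}
\end{lem}

\begin{proof}
In the two cases, $ET_k$ equals
\begin{align*}
&\binom mk k^{k-2}q^{k-1}(1-q)^{k(m-k)+\binom k2-k+1},\\
&\binom mk\frac{d^k((d-1)k)!}{((d-2)k+2)!}\cdot\frac{2^{k-1}(r)_{k-1}(dm-2r)_{(d-2)k+2}}{(dm)_{dk}}.
\end{align*}
Expand each falling factorial by $(z)_i=z^i\exp(-i^2/(2z)+O(n^{-1/2}))$. The coefficient of $-k^2/(2m)$ in the exponent is $-\eps$ in the first case. In the second it is
\begin{align*}
1-d+\frac{(d-2)^2}{d(1-\rho)}+\frac2{d\rho}=O(\eps).
\end{align*}
So, up to a factor $1+O(n^{-1/4})$, $ET_k/m$ equals
\begin{align*}
\frac{k^{k-2}}{k!}(1+\eps)^{k-1}e^{-k(1+\eps)},\qquad\text{respectively}\qquad
\frac{d\,((d-1)k)!\,\rho^{k-1}(1-\rho)^{(d-2)k+2}}{k!\,((d-2)k+2)!}.
\end{align*}
Let $c_k$ be the value at $\eps=0$; Stirling's formula gives its asymptotics. The dependence on $\eps$ is a factor $\exp(-\alpha\eps^2k/(2\nu^2)+O(n^{-1/4}))$, and $\alpha\eps^2/\nu^2=y^2/\ell$.

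Removing a tree of size $k$ changes $m$ by $k$ and $y$ by $O(n^{-1/4})$. It therefore changes $ET_{k'}$ by a factor $1+O(n^{-1/4})$, which gives the covariance.
\end{proof}

Fix $L$, and let $\cS$ be the set of tree components of $\omega$ of size at most $L\ell$. With $\sigma_C$ the sign of a cluster $C$, define
\begin{align*}
V=\sum_{C\in\cS}\sigma_C|C|,\qquad B=M-V,\qquad R_L=\sum_{C\in\cS}|C|^2,\qquad
\Sigma_L(x)=\int_0^L\frac{e^{-x^2t/2}}{\sqrt{2\pi t}}\,dt.
\end{align*}
Note that $\Sigma_L(x)\uparrow1/|x|$ as $L\to\infty$. Call $\omega$ \emph{$x$-good} if $|R_L/s^2-\Sigma_L(x)|\le\eta_n$, and $\cS$ has at least $cn$ members of size $1$ and at least $n^{0.3}$ members with sizes in $[n^{0.45},2n^{0.45}]$. Let $\gauss_c$ be the centered normal density of variance $c$.

\begin{lem}
\label{lem:good}
For each $K,L$, one can choose $c>0$ and $\eta_n\to0$ so that the following hold.
\begin{enumerate}
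\item[(a)] Given $\sigma$ with $|X|\le K$, $\omega$ is $X$-good with $\bP$-probability $1-O(n^{-1/5})$. Also, $\bP(|X|\le K,\ \omega\text{ is not $(B/u)$-good})=O(n^{-1/5})$.
\item[(b)] If $\omega$ is $x$-good with $x$ bounded, then $s\,\bP(V=i\mid\omega)=2\gauss_{\Sigma_L(x)}(i/s)+o(1)$, uniformly over $i$ of the parity of $V$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $n\sqrt{\ell/\alpha}=s^2$, Lemmas~\ref{lem:classes} and~\ref{lem:trees} show that each class contributes $(\frac12\Sigma_L(X)+o(1))s^2$ to the mean of $R_L$. The two counts have means of order $n$ and $n^{0.325}$. In all three cases the variance is $O(n^{-1/4})$ times the squared mean. Chebyshev's inequality gives the first claim, even with $\eta_n/2$ in place of $\eta_n$, if $\eta_n\to0$ slowly. The second follows because $|V|\le\sqrt{R_L}\log n$ w.o.p.

The characteristic function of $V$ given $\omega$ is $\prod_{C\in\cS}\cos(\xi|C|)$. Since $\ell=o(s)$, it is asymptotically Gaussian on the scale $\xi\asymp1/s$. Its modulus is at most
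\begin{itemize}
\item $e^{-\xi^2R_L/2}$ for $|\xi|\le1/(L\ell)$;
\item $e^{-\xi^2n^{1.2}/2}$ for $1/(L\ell)\le|\xi|\le n^{-0.45}/2$;
\item $|\cos\xi|^{cn}$ for $n^{-0.45}/2\le|\xi|\le\pi/2$.
\end{itemize}
Fourier inversion gives (b).
\end{proof}

Call a component \emph{large} if it has more than $n^{0.51}$ vertices. To discard the giant in a Lipschitz way, put
\begin{align*}
\phi(k)=\min\{k,(2n^{0.51}-k)_+\},\qquad W=\sum_C\sigma_C\,\phi(|C|),\qquad R=\sum_C\phi(|C|)^2.
\end{align*}
The next lemma uses the standard exploration walk; compare~\cite{NP}.

\begin{lem}
\label{lem:giant}
Consider a graph of type $(m,y)$ with $\delta\le|y|\le K$. W.o.p., it has no large component if $y<0$, and exactly one, of size $(y+o(1))u$, if $y>0$. In both cases $ER\le(1+o(1))s^2/(2|y|)$ and $ER^4=O(s^8)$.
\end{lem}

\begin{proof}
Explore the components one after another. A step processes one active vertex in case (CW), and one active half-edge in case (RR). When nothing is active, a new root is activated. Let $S_t$ be the total change in the number of active objects over $t$ steps, not counting the activation of roots. The number $A_t$ of active objects is $S_t$ plus the number of roots in case (CW), and $S_t$ plus $d$ times the number of roots in case (RR). In particular, $S_t<0$ whenever a component is completed.

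Let $t=O(n^{3/4})$. The increments have uniformly exponential tails and conditional mean $\eps_t+O((A_t+1)/n)$. Here $\eps_t=q(m-t)-1$ in case (CW). In case (RR), $\eps_t=(d-1)\rho_t-1$, where $\rho_t$ is the paired fraction of the unrevealed half-edges. A step changes $\rho_t$ by $O(1/n)$, with conditional mean $-(1+o(1))\rho(1-\rho)/(dm)$.

The drift of $S_t$ is thus $O(n^{-1/4})$, so $A_t=O(\sqrt n)$ w.o.p. Martingale concentration now gives, w.o.p.\ and for all such $t$,
\begin{align*}
\eps_t=\eps-\frac{c_0t}n+o(n^{-1/4}),\qquad
S_t=\eps t-\frac{c_0t^2}{2n}+o(tn^{-1/4})+O(\sqrt t\log^2n),
\end{align*}
with $c_0=2$ in case (CW) and $c_0=2\nu/(d-1)$ in case (RR).

Suppose $y<0$. The first component is completed by time $n^{0.505}$, and a union bound over the starting vertex excludes large components. The expected number of self-avoiding paths of length $i$ from a vertex is at most $(\nu/\alpha)(1+\eps)^i$. Hence
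\begin{align*}
ER\le\frac{m\nu}{\alpha|\eps|}=(1+o(1))\frac{s^2}{2|y|}.
\end{align*}
For higher moments write $R^k=\sum_C\phi(|C|)^2R^{k-1}$ and condition on $C$. Its removal changes $R$ by at most $n^{1.02}$ and $y$ by $o(1)$. Induction gives $ER^k=O(s^{2k})$.

Suppose $y>0$, and let $t_*=2\eps n/c_0$. The walk is positive on $[n^{0.505},(1-o(1))t_*]$, and falls far below its earlier minimum by time $(1+o(1))t_*$. So one component occupies $(1+o(1))t_*$ steps. In case (RR) each step finds a new vertex with probability $(1+o(1))/(d-1)$. In both cases the component therefore has $(1+o(1))\eps n/\nu=(y+o(1))u$ vertices. The earlier components are not large and contribute $O(n^{1.01})=o(s^2)$ to $R$. What remains has type $(m',-y+o(1))$, and the previous case applies to it.
\end{proof}

Smooth functions whose derivative has compact support in $(0,\infty)$ are dense in the domain of $\cD$. Indeed, one can truncate $F$, freeze it outside $[\delta,K]$, and mollify. Fix a countable dense set $\cC$ of such functions, closed under rational linear combinations. We include in $\cC$, for each integer $K\ge2$, a nonnegative nondecreasing function equal to $x$ on $[1/K,K]$. Functions on $[0,\infty)$ are extended evenly, and $F$ also denotes the function $F(X)$ of $\sigma$.

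\begin{lem}
\label{lem:step}
\begin{enumerate}
\item[(a)] Given $\sigma$ with $|X|\le\delta$, we have $|X'|\le5\delta$ with $\bP$-probability $1-O(\tau^{-2})$. Given $\sigma$ with $|X|\le K$, we have $|X'|-|X|\to0$ in probability, uniformly in $\sigma$.
\item[(b)] For $F\in\cC$,
\begin{gather}
\bE(F(X)-F(X'))^4=O(\tau^{-2}),\label{eqn:fourth}\\
\bE\big(F(X)-\bE[F(X)\mid\omega]-F'(X)W/u\big)^2=O(\tau^{-2}),\label{eqn:linear}\\
\bE\big|\tau\cE(F)-\pi\big(F'(X)^2/|X|\big)\big|\to0.\label{eqn:upper}
\end{gather}
\end{enumerate}
\end{lem}

\begin{proof}
If $|X|\le\delta$, add random edges in each class until $y=2\delta+o(1)$. By Lemma~\ref{lem:giant}, the two large components of the enlarged graphs contain $(4\delta+o(1))u$ vertices. The clusters of $\omega$ outside them contribute to $M(\sigma')$ a sum with fourth moment $O(s^4)$. Markov's inequality gives the first claim. The second follows from the first and from Lemma~\ref{lem:giant}.

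For (b), take $K\ge5\delta$ such that $F'$ vanishes unless $\delta\le|x|\le K$. Let $\cA$ be the event that $|X|$ or $|X'|$ lies in $[\delta,K]$. Off $\cA$, $F'(X)=0$. By (a) and the symmetry between $\sigma$ and $\sigma'$, the event that $\cA$ fails and $F(X)\ne F(X')$ has probability $O(\tau^{-2})$.

Let $C_1$ be a largest cluster, and put $\widetilde W=\sigma_{C_1}\sigma'_{C_1}\sum_{C\ne C_1}\sigma'_C\phi(|C|)$. It has mean zero given $(\sigma,\omega)$. On $\cA$, w.o.p., $C_1$ is the only large cluster and $\phi(|C_1|)=0$, so that $|X'|=|X+(\widetilde W-W)/u|$. Then
\begin{align*}
F(X)-F(X')=F'(X)(W-\widetilde W)/u+O\big((W-\widetilde W)^2/u^2\big).
\end{align*}
The inequalities of Cauchy-Schwarz and Khintchine give
\begin{align*}
\bE[W^4+\widetilde W^4;\cA]\le C\,\bE[R^4;\cA]^{1/2}=O(s^4).
\end{align*}
This proves \eqref{eqn:fourth}, as $F$ is Lipschitz. Conditioning on $(\sigma,\omega)$ proves \eqref{eqn:linear}.

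By \eqref{eqn:linear}, $\tau\cE(F)$ equals $\bE[F'(X)^2W^2\mid G]/s^2$ up to $o(1)$ in $L^1$. The same moment bound lets us replace $F'(X)^2$ by $F'(X')^2$. Conditional independence given $\omega$ then turns the expression into $\bE[F'(X)^2R\mid G]/s^2$. On $\{\delta\le|X|\le K\}$, the mean of $R/s^2$ given $\sigma$ is at most $1/|X|+o(1)$. Also $R/s^2\ge\Sigma_L(X)-o(1)$ in probability, for every $L$. Hence $R/s^2-1/|X|\to0$ in $L^1$ on this event, and \eqref{eqn:upper} follows.
\end{proof}

\section{Estimates for Random Regular Graphs}
\label{sec:regular}

This section concerns case (RR). The limit law of $X$ was obtained by Can~\cite{Can} for the annealed model, and by Prodromidis and Sly~\cite{PS} for a typical graph. We need it on intervals as short as one step of the chain. The use of an operator norm to locate the maximum in the second moment goes back to~\cite{GSV}.

\begin{lem}
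\label{lem:second}
Let $d\ge3$. Graph properties whose $\bP$-probability tends to one also hold with probability tending to one for the uniform simple graph. Moreover, for every $K$, in probability,
\begin{align}
\label{eqn:flat}
\sum_{a\equiv n\ (2)}\Big|\pi(M=a)-\frac{2\varrho(a/u)}u\Big|\to0,\qquad
\frac1h\sup_I\Big|\pi(X\in I)-\int_I\varrho\Big|\to0,
\end{align}
where $I\subset[-K,K]$ ranges over intervals of length at most $h$.
\end{lem}

\begin{proof}
Expectations here refer to the configuration model. The edge weight $1+\theta\sigma_v\sigma_w$ is the inner product of $(1,\sqrt\theta\sigma_v)$ and $(1,\sqrt\theta\sigma_w)$. For two replicas it is the inner product of tensor products of such vectors. Define
\begin{align*}
f_t(\chi)&=1+\sqrt\theta\,\chi t &&(t\in\Real),\\
f_t(\chi,\chi')&=1+\sqrt\theta\,\chi t_1+\sqrt\theta\,\chi't_2+\theta\chi\chi't_3 &&(t\in\Real^3).
\end{align*}
Apply Wick's formula, write the Gaussian vector as $g_0(1,t)$, and integrate out $g_0$. The expected product of the edge weights of $\sigma$ (with $k=1$), or of a pair $\sigma,\sigma'$ (with $k=3$), is
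\begin{align}
\label{eqn:wick}
(1+O(1/n))\Big(\frac{dn}{2\pi}\Big)^{k/2}\int_{\Real^k}(1+|t|^2)^{-(dn+k+1)/2}\prod_vf_t(\text{spins at }v)^d\,dt.
\end{align}

Put $\Psi_k(t)=\log\avg|f_t|^d-\frac d2\log(1+|t|^2)$, the average being over the spins. The function $z\mapsto(\avg|1+\chi z|^d)^{2/d}$ has second derivative less than $2(d-1)$ for $z\ne0$. This is Bonami's two-point inequality, with equality only for constants, and it tensorizes by Minkowski's inequality. Since $\theta=1/(d-1)$, compactness of projective space shows that $\Psi_k$ is bounded above by a negative constant outside any neighborhood of $0$.

Near $0$, write $t_3=t_1t_2+z$. At $z=0$ both terms of $\Psi_3$ split into sums, and Taylor expansion gives
\begin{align*}
\Psi_1(t)&=-\frac{d^2(d-2)}{12(d-1)}t^4+O(t^6),\\
\Psi_3(t)&=\Psi_1(t_1)+\Psi_1(t_2)-\tfrac12d(1-\theta)z^2+O(|z||t|^4+z^2|t|^2+|z|^3).
\end{align*}
So, with an error smaller than every power of $n$, we may restrict to $|t_1|,|t_2|\le n^{-1/4}\log n$ and $|z|\le n^{-1/2}\log^2n$, and likewise for $k=1$.

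In this region $f_t>0$. Summing \eqref{eqn:wick} over spins with prescribed magnetizations gives the integrand $(1+|t|^2)^{-(k+1)/2}e^{n\Psi_k(t)}q_t$. Here $q_t$ is the probability of those magnetizations for independent spins, or pairs of spins, with weights $f_t^d$.

For $k=1$ the mean spin is $d\sqrt\theta\,t+O(t^3)$. The local central limit theorem shows that $EZ_a/EZ$ satisfies \eqref{eqn:local}.

For $k=3$, changing $z$ from $0$ changes the two mean spins by $O(|z||t|)$ and their covariance matrix by $O(|z|)$. The local central limit theorem gives
\begin{align*}
q_t(a,a')=q_{t_1}(a)\,q_{t_2}(a')+O(n^{-5/4+o(1)}).
\end{align*}
Both probabilities are negligible unless $t_1,t_2$ lie in intervals of length $O(n^{-1/2}\log n)$ determined by $a,a'$. Integrating over $z$, we obtain
\begin{align}
\label{eqn:second}
EZ_aZ_{a'}=\big((1-\theta)^{-1/2}+O(n^{-1/5})\big)EZ_a\,EZ_{a'},\qquad|a|,|a'|\le Ku.
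\end{align}

Let $r_a=Z_a/EZ_a$, and let $a_0\in\{0,1\}$ have the parity of $n$. In the configuration model, the numbers of $i$-cycles tend to independent Poisson variables with means $l_i=(d-1)^i/(2i)$. Under the law tilted by $r_{a_0}$, given $\sigma$, \eqref{eqn:cut} shows that a fixed number of disjoint pairs of half-edges are all present with probability $(1+o(1))\prod[(1+\theta\sigma_v\sigma_w)/(dn)]$. The average of $\prod(1+\theta\sigma_v\sigma_w)$ around an $i$-cycle is $1+\theta^i$. By the method of moments, the tilted cycle counts tend to independent Poisson variables with means $l_i(1+\theta^i)$.

The small subgraph conditioning theorem~\cite[Theorem 1]{Janson} says that these two Poisson limits, together with $Er_{a_0}^2\to\exp\sum_il_i\theta^{2i}<\infty$, imply that $r_{a_0}$ converges in law to a strictly positive variable. The last condition is \eqref{eqn:second}, since $\exp\sum_il_i\theta^{2i}=(1-\theta)^{-1/2}$.

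Also by \eqref{eqn:second}, $E(r_a-r_{a_0})^2=O(n^{-1/5})$ for $|a|\le Ku$. Hence $Z/EZ-r_{a_0}\to0$ in $L^1$. This proves the first assertion, because the configuration model is simple with probability bounded below. It also proves the first limit in \eqref{eqn:flat}. Finally, by Cauchy-Schwarz, simultaneously for all $I$,
\begin{align*}
\sum_{a/u\in I}\frac{EZ_a}{EZ}|r_a-r_{a_0}|=O_P(h^{1/2}n^{-1/10})=o_P(h).
\end{align*}
This proves the second limit.
\end{proof}

Let $\mathcal R$ be the event that $G$ is simple and its adjacency matrix $A$ has norm at most $2\sqrt{d-1}+0.01$ on the vectors orthogonal to the constants. By Friedman's theorem~\cite{Friedman}, a uniform simple graph satisfies $\mathcal R$ with probability tending to one. Let $E_v$ be conditional expectation given the spins off $v$, and put
\begin{align*}
\cG(f)=\sum_v\|f-E_vf\|^2,\qquad \bar f=\pi(f\mid M).
\end{align*}
Norms are in $L^2(\pi)$. The next lemma says that every slow function is close to a function of $M$. Its second part combines the isolated-vertex comparison of~\cite{BCSV} with the proof of the detectability lemma in~\cite{AAV}.

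\begin{lem}
\label{lem:poincare}
Let $d\ge18$. On $\mathcal R$, every $f$ satisfies $\|f-\bar f\|^2\le C\cG(f)$ and $\|f-\bar f\|^2\le C\cE(f)$.
\end{lem}

\begin{proof}
Eldan, Koehler and Zeitouni~\cite{EKZ} proved that a measure proportional to $\exp(\frac12\sigma^TJ\sigma+H\cdot\sigma)$, with $0\preceq J\prec I$ and any $H$, satisfies $(1-\|J\|)\Var f\le\sum_vE\Var(f\mid\sigma_w,\,w\ne v)$.

Given $\sigma$, let $\xi$ be normal with mean $bdM/n$ and variance $bd/n$. Given $\xi$, the spins have interaction matrix $b(A-\frac dn\mathbf 1\mathbf 1^T)$ and constant field $\xi$. The spectrum of this matrix has width at most $b(4\sqrt{d-1}+0.02)<0.98$ for $d\ge18$. Adding a multiple of $I$ does not change the measure, so $E\Var(f\mid\xi)\le50\,\cG(f)$. Since $\xi$ and $\sigma$ are independent given $M$, we have $\|f-\bar f\|^2=E\Var(f\mid M,\xi)\le E\Var(f\mid\xi)$. This proves the first inequality.

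Partition the vertices into independent sets $I_1,\dots,I_{d+1}$, and let $\Pi_i=\prod_{v\in I_i}E_v$. Let $U$ be the set of vertices of $I_i$ that are isolated in $\omega$. Given $\omega$ and $\sigma_{U^c}$, the spins on $U$ are uniform. Hence $\cE(f)\ge E\Var(f\mid U,\sigma_{U^c})$.

Given the spins off $I_i$, the pairs $(\sigma_v,1_{\{v\in U\}})$, $v\in I_i$, are independent. Observing whether $v\in U$, and observing $\sigma_v$ if it is not, leaves $\sigma_v$ with expected conditional variance at least $(1-p)^d$. So each of these observations has squared maximal correlation at most $1-(1-p)^d$ with its spin. The same bound holds for their tensor product, and therefore
\begin{align*}
\cE(f)\ge(1-p)^d\|f-\Pi_if\|^2.
\end{align*}
For $g=\Pi_{d+1}\cdots\Pi_1f$, the triangle inequality and Pythagoras' theorem now show that both $\|f-g\|^2$ and $\|f\|^2-\|g\|^2$ are at most $C\cE(f)$.

List the vertices as $v_1,\dots,v_n$ in the order of the classes. Put $f_0=f$ and $f_j=E_{v_j}f_{j-1}$, so that $f_n=g$. The quantity $\|(I-E_v)f_j\|$ vanishes when $v_j=v$. It does not increase at a later step with $v_j\not\sim v$, because $E_v$ and $E_{v_j}$ commute. At any step it increases by at most $\|f_j-f_{j-1}\|$. Hence
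\begin{align*}
\cG(g)\le d^2\sum_j\|f_j-f_{j-1}\|^2=d^2(\|f\|^2-\|g\|^2)\le C\cE(f).
\end{align*}
Apply the first inequality to $g$, and use $\|f-\bar f\|\le\|f-g\|+\|g-\bar g\|$.
\end{proof}

The part $f-\bar f$ is small, but it could still change the limiting diffusion coefficient. The following lemma excludes this.

\begin{lem}
\label{lem:cross}
Let $d\ge18$ and $F\in\cC$. Then $\bE\big[\|PF-\overline{PF}\|^2;\mathcal R\big]=o(1/\tau)$.
\end{lem}

\begin{proof}
Let $Q(\sigma)=\bE[W\mid G,\sigma]$. By \eqref{eqn:linear}, $F-PF$ differs from $F'(X)Q/u$ by $O(1/\tau)$ in $L^2(\bP)$. By Lemma~\ref{lem:poincare}, it suffices to prove $\bE\,\cG(F'(X)Q)=o(n^{5/4})$.

Let $\sigma^v$ be $\sigma$ with the spin at $v$ flipped. The flip changes $F'(X)$ by $O(1/u)$, and $\bE Q^2\le\bE R\le n^{1.51}$. So it is enough to show that, for each $K$ and $v$,
\begin{align}
\label{eqn:gradient}
\bE\big[(Q(\sigma)-Q(\sigma^v))^2;|X|\le K\big]=o(n^{1/4}).
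\end{align}

Use the same percolation on $G-v$ for $\sigma$ and $\sigma^v$. Attaching $v$ merges at most $d$ clusters, of sizes $k_1\ge k_2\ge\cdots$. Since $\phi$ is $1$-Lipschitz and bounded by $n^{0.51}$, this changes $W$ by at most $C(1+k_2\wedge n^{0.51})$. Let $\vartheta_j(w)$ be the probability, given $G$ and $\sigma$, that the cluster of $w$ in $G-v$ has at least $j$ vertices. Two vertices $w,w'$ lie in distinct clusters of size at least $j$ with probability at most $\vartheta_j(w)\vartheta_j(w')$. Hence
\begin{align}
\label{eqn:pairs}
|Q(\sigma)-Q(\sigma^v)|\le C+C\sum_{w,w'}\ \sum_{j\le n^{0.51}}\vartheta_j(w)\vartheta_j(w'),
\end{align}
where $w,w'\ne v$ are the ends of two edges at $v$, and $\sigma_w=\sigma_{w'}$.

Let $\Gamma$ be the graph induced by $G-v$ on a spin class. Condition on $\sigma$ and on the number of edges of $\Gamma$, which we may assume agrees with \eqref{eqn:cut}. By exchangeability, $\Gamma$ is a uniform partial pairing. The partners in this class of the half-edges of $v$ are uniform among the at least $cn$ half-edges not used by $\Gamma$. At the cost of a constant factor, we may therefore take $w,w'$ independent and uniform in the class. Then $\bE[\vartheta_j(w)^2\vartheta_j(w')^2]$ is the probability that, in two independent percolations $\omega_1,\omega_2$ of $\Gamma$, the four clusters of $w$ and $w'$ all have size at least $j$.

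Let $\log^3n\le j\le n^{2/5}$. Explore from $w$ in three stages: its cluster in $\omega_1\cap\omega_2$, the rest of its cluster in $\omega_1$, and the rest of its cluster in $\omega_2$. Stop each stage after $j$ vertices. Stop altogether at a \emph{clash}, meaning that the root, or the end of a newly revealed edge, has been touched before. This touches $O(j)$ vertices. The following bounds also hold conditionally on an earlier exploration of this kind.

A new half-edge belongs to $\omega_1$ with probability $(1+O(n^{-1/4}))/(d-1)$, and the same holds for $\omega_2$. It belongs to both with $p<1$ times this probability. So the first stage finds at most $\log^2n$ vertices w.o.p. Each later stage is conditionally dominated by a branching process with $O(\log^2n)$ roots and binomial offspring of mean $1+O(n^{-1/4})$. It finds at least $i\le j$ vertices with probability $O(i^{-1/2}\log^2n)$.

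Thus both clusters reach size $j$ without a clash with probability $O(j^{-1}\log^4n)$. The expected number of steps is $O(\sqrt j\log^2n)$, and each is a clash with probability $O(j/n)$. Since $j^{3/2}/n\le1/j$, the probability of a clash or of two clusters of size $j$ is $O(j^{-1}\log^4n)$.

Repeating this from $w'$ gives $\|\vartheta_j(w)\vartheta_j(w')\|_{L^2}=O(j^{-1}\log^4n)$. The bound is trivial for $j<\log^3n$. As $\vartheta_j$ decreases in $j$, the right side of \eqref{eqn:pairs} has $L^2$ norm $O(n^{0.11}\log^4n)$ on $\{|X|\le K\}$. This proves \eqref{eqn:gradient}.
\end{proof}

\section{Convergence of the Dirichlet Forms}
\label{sec:forms}

From now on we take a deterministic sequence of graphs with the following properties, for all positive integers $K,L$ and all $F\in\cC$.
\begin{itemize}
\item[(A)] The limits \eqref{eqn:flat} hold, and the event that $|X|\le K$ and $\omega$ is not $(B/u)$-good has probability $o(h)$. Also $\tau\cE(F)\to\cD(F)$ and $E(F(X)-F(X'))^4=O(\tau^{-2})$.
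\item[(B)] In case (RR) with $d\ge18$, the event $\mathcal R$ holds and $\|PF-\overline{PF}\|^2=o(1/\tau)$.
\end{itemize}
The complete graphs satisfy (A) by \eqref{eqn:local} and Sec.~\ref{sec:clusters}. In case (RR), combine the preceding lemmas with Markov's inequality and a diagonal argument. For each $\eta>0$, this gives sets of graphs of probability eventually at least $1-\eta$, such that every sequence chosen from them satisfies (A) and (B). It is therefore enough to prove the theorems for such sequences.

We regard a function of $M$ as a step function of $x=M/u$. A \emph{cell} is an interval $[jh,(j+1)h)$. The passage from finite differences to derivatives in the next lemma is in the spirit of~\cite{BBM}.

\begin{lem}
\label{lem:liminf}
Let $f_n$ be even functions of $M$ with $\|f_n\|^2+\tau\cE(f_n)$ bounded. Along a subsequence, there is a continuous $f$ in the domain of $\cD$ such that $\avg_I(f_n-f)^2\to0$, uniformly over the cells $I$ in any compact set. For any such limit, $\liminf\tau\cE(f_n)\ge\cD(f)$.
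\end{lem}

\begin{proof}
Fix $K,L$, and say \emph{good} for $(B/u)$-good, with the parameters $K+2$ and $L$. Take $a_n/u\to x\in[-K,K]$, and define measures on $\Real$ by
\begin{align*}
\zeta_n(\cdot)=h^{-1}\Pr\big(\text{good},\ (B-a_n)/s\in\cdot\big).
\end{align*}
Given $\omega$, the variables $B$ and $V$ are independent. On the good event, $V/s$ has uniformly sub-Gaussian tails. Since $M=B+V$, \eqref{eqn:flat} implies that $\zeta_n$ gives uniformly bounded mass to the unit intervals in $[-1/h,1/h]$.

Let $\zeta$ be a subsequential vague limit. It is a tempered measure. By the sub-Gaussian tails, distant values of $B$ do not contribute to the law of $M$ near $a_n$. By (A), the bad event does not contribute either. Lemma~\ref{lem:good}(b) and \eqref{eqn:flat} therefore give $\zeta*\gauss_{\Sigma_L(x)}\equiv\varrho(x)$. The Fourier transform of a Gaussian has no zeros, so $\zeta$ is $\varrho(x)$ times Lebesgue measure.

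Let $M^*$ be the magnetization after resampling only the signs in $\cS$. Apply Lemma~\ref{lem:good}(b) to both $M-B$ and $M^*-B$, and integrate against $\zeta_n$. For fixed $H$, uniformly over $|a|\le Ku$ and $|a'-a|\le Hs$ of the parity of $n$,
\begin{align*}
\Pr(M=a,\,M^*=a')\ge(1-o(1))\frac4{us}\,\varrho(a/u)\,\gauss_{2\Sigma_L(a/u)}\Big(\frac{a'-a}s\Big).
\end{align*}
Further conditioning reduces expected variance, so $\cE(f_n)\ge\frac12E(f_n(M)-f_n(M^*))^2$. Hence, for all $K,L,H$,
\begin{align}
\label{eqn:nonlocal}
\tau\cE(f_n)\ge\frac{1-o(1)}2\int_{-K}^K\int_{-H}^H\varrho(x)\,\gauss_{2\Sigma_L(x)}(y)\Big(\frac{f_n(x+hy)-f_n(x)}h\Big)^2dy\,dx.
\end{align}

Take $L=1$ and $H=2$. Summing over the cells $I_j$ in a compact set, we get
\begin{align*}
\sum_j\ \avg_{x,x'\in I_j\cup I_{j+1}}(f_n(x)-f_n(x'))^2\le Ch.
\end{align*}
So $f_n$ has variance $O(h)$ on each cell, and its averages on $I_j$ and $I_k$ differ by $O(\sqrt{h|j-k|})$. The averages are bounded, by the bound on $\|f_n\|$ and \eqref{eqn:flat}. The Arzel\`a-Ascoli theorem gives the continuous limit $f$, and $f\in L^2(\mu)$ by Fatou's lemma.

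The difference quotients in \eqref{eqn:nonlocal} are bounded in $L^2$ and converge to $yf'(x)$ as distributions. They therefore converge weakly in $L^2$. Lower semicontinuity, followed by $H\to\infty$, gives $\liminf\tau\cE(f_n)\ge\int_{-K}^K\varrho\,\Sigma_L\,f'^2$. Now let $L$ and $K$ tend to infinity.
\end{proof}

\begin{lem}
\label{lem:semigroup}
Consider case (CW), or case (RR) with $d\ge18$.
\begin{enumerate}
\item[(a)] Let $f_n$ be even, with $\|f_n\|^2+\tau\cE(f_n)$ bounded. In case (CW), assume that $f_n$ is a function of $M$. Along a subsequence, there is a continuous $f$ in the domain of $\cD$ such that $f_n-f(X)\to0$ in probability and $\tau\cE(f_n,F)\to\cD(f,F)$ for all $F\in\cC$.
\item[(b)] If $g$ is bounded and continuous on $[0,\infty)$ and $k_n/\tau\to t>0$, then $\|P^{k_n}g-e^{t\cL}g\|_{L^2(\pi)}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\|f_n-\bar f_n\|^2=O(1/\tau)$, trivially in case (CW) and by Lemma~\ref{lem:poincare} in case (RR). Since $\cE\le\|\cdot\|^2$, Lemma~\ref{lem:liminf} applies to $\bar f_n$. Let $f$ be the limit. Convergence in probability follows from \eqref{eqn:flat}.

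For real $z$, apply Lemma~\ref{lem:liminf} to $F+z\bar f_n$ and use $\tau\cE(F)\to\cD(F)$. This gives
\begin{align*}
\liminf 2z\,\tau\cE(\bar f_n,F)+Cz^2\ge2z\,\cD(f,F).
\end{align*}
Letting $z\to0$ from both sides shows that $\tau\cE(\bar f_n,F)\to\cD(f,F)$. In case (RR), (B) gives
\begin{align*}
|\cE(f_n-\bar f_n,F)|=|\langle f_n-\bar f_n,\,PF-\overline{PF}\rangle|=o(1/\tau).
\end{align*}
This proves (a).

For (b), let $f_n=(1+\tau(I-P))^{-1}g$. These functions are even and bounded by $\|g\|_\infty$, and $\tau\cE(f_n)=\langle g-f_n,f_n\rangle$ is bounded. In case (CW) they are functions of $M$ by symmetry. By (a), every subsequential limit satisfies $\langle f,F\rangle_\mu+\cD(f,F)=\langle g,F\rangle_\mu$ for all $F\in\cC$. So $f=(1-\cL)^{-1}g$, which is again bounded and continuous, and $\|f_n-f\|_{L^2(\pi)}\to0$.

By iteration, the same convergence holds for polynomials in the resolvent. Now $e^{-t\lambda}$ is a uniform limit on $[0,\infty)$ of polynomials in $1/(1+\lambda)$, and $(1-\lambda/\tau)^{k_n}-e^{-t\lambda}\to0$ uniformly on $[0,\tau]$. The spectral theorem gives (b).
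\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:semigroup}(b) and the Markov property give convergence of the finite-dimensional distributions.

For tightness we use forward and backward martingales, as in~\cite{LZ}. For $F\in\cC$,
\begin{align*}
(F+PF)(\sigma_k)-(F+PF)(\sigma_0)={}&\sum_{i<k}[F(\sigma_{i+1})-PF(\sigma_i)]\\
&-\sum_{i<k}[F(\sigma_i)-PF(\sigma_{i+1})].
\end{align*}
The first sum has martingale increments. By reversibility, so does the second in reversed time. By (A), these increments and $F-PF$ have fourth moments $O(\tau^{-2})$. Burkholder's inequality gives
\begin{align*}
E(F(\sigma_k)-F(\sigma_0))^4\le C(k/\tau)^2.
\end{align*}
Kolmogorov's criterion shows that $F(Y^n)$ converges weakly to $F(Y)$. Take $F$ nonnegative, nondecreasing and equal to $x$ on $[1/K,K]$. Since $Y$ does not explode, letting $K\to\infty$ completes the proof.
\end{proof}

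\begin{proof}[Proof of Theorem~\ref{thm:RR}]
By (A), inner products and scaled Dirichlet forms converge on $\cC$. Since $\cC$ is dense, the min-max principle gives $\limsup\tau\gamma_j\le\lambda_j$.

Let $d\ge18$, $|g_n|\le1$, $k=\lfloor t\tau\rfloor$ and $f_n=P^kg_n$. Then $f_n$ is even and bounded, and $\cE(f_n)\le1/k$. By Lemma~\ref{lem:semigroup}(a), along a subsequence it converges in $L^2$ to a bounded continuous $f$. Put $f_0=f-\mu(f)$. By Lemma~\ref{lem:semigroup}(b),
\begin{align*}
\|f_0\|_\mu^2=\lim\langle g_n,P^kf_0\rangle\le\|e^{t\cL}f_0\|_\mu\le e^{-\lambda_1t}\|f_0\|_\mu.
\end{align*}
Since $\|f_n-\pi(g_n)\|\to\|f_0\|_\mu$, the result follows.
\end{proof}

Worst-case starts require one more estimate. The identity in its proof is a special case of Ball's identity for epidemics~\cite{Ball}, and drift bounds of this kind also appear in~\cite{LNNP}.

\begin{lem}
\label{lem:return}
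In case (CW), let $T$ be the first time that $|X|\le K$. There is $C$, independent of $K$, such that $\max_\sigma E_\sigma T\le C\tau/K$ for all large $K$ and $n$.
\end{lem}

\begin{proof}
Let $|M|=a\ge Ku$. Put $m=(n+a)/2$, $\lambda=-\log(1-p)=2\beta/n$ and, in this proof, $\eps=\lambda m-1\asymp a/n$. Let $N$ be the size of the cluster of a fixed vertex in the larger class.

Deleting another vertex $w$ multiplies by $e^{\lambda k}$ the probability that the cluster is a given $k$-set avoiding $w$. Summing over these sets and over $w$ gives $E[(m-N)e^{\lambda N}]=m-1$. Thus $E\psi(N)=-1$, where $\psi(k)=(m-k)e^{\lambda k}-m$.

Let $k_*$ be the positive zero of $\psi$. Since $\lambda m\le3$, the derivative $\psi'(k)=e^{\lambda k}(\eps-\lambda k)$ is concave on $[0,m]$. It has integral zero over $[0,k_*]$. Hence $\psi'(k_*)\le-\eps$, and $\psi$ lies below its tangent at $k_*$. Also $\psi(k)\le e^3\eps k$. Therefore
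\begin{align*}
k+\psi(k)/|\psi'(k_*)|\le\min\{k_*,(1+e^3)k\}.
\end{align*}
The variable $N$ is dominated by the total progeny $\widehat N$ of a Poisson branching process with mean $1+\eps$. We have $\Pr(\widehat N=\infty)=k_*/m$ and $E[\widehat N;\widehat N<\infty]\le C/\eps$. Taking expectations gives $EN\le k_*^2/m+C/\eps$.

The smaller class is subcritical, with mean cluster size $O(n/a)$. So
\begin{align*}
E_\sigma M(\sigma')^2=E_\sigma\sum_C|C|^2\le k_*^2+Cn^2/a.
\end{align*}
The number $z=\lambda k_*$ solves $z/(1-e^{-z})=1+\eps$, so $z\le2\eps-c\eps^2$. Hence $k_*\le a-ca^2/n+O(\sqrt n)$. For large $K$, both error terms are absorbed, and
\begin{align*}
E_\sigma|X'|\le|X|-cX^2/\tau\qquad\text{when }|X|\ge K.
\end{align*}
The function $U(x)=\int_0^x(K\vee z)^{-2}dz$ is concave, increasing and at most $2/K$. By Jensen's inequality, $U(|X|)$ has drift at most $-c/\tau$ before time $T$. Optional stopping completes the proof.
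\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CW}]
\emph{Reduction to $|M|$.} Suppose two configurations differ by exchanging unequal spins at $v$ and $w$. Couple the chains through this transposition until the spins at $v$ and $w$ agree, and let them coincide afterwards. Before that time $v$ and $w$ lie in different clusters, so agreement occurs with probability $1/2$ at each step. Since $P(\sigma,\cdot)=P(-\sigma,\cdot)$, it follows that
\begin{align}
\label{eqn:coupling}
\|P^k(\sigma,\cdot)-P^k(\tilde\sigma,\cdot)\|_{TV}\le n2^{-k}\qquad\text{if }|M(\sigma)|=|M(\tilde\sigma)|.
\end{align}
In particular, eigenfunctions of $P$ with eigenvalue above $1/2$ are functions of $|M|$.

\emph{Smoothing.} Let $f$ be a function of $|M|$, and let $[f]_K$ be the maximum of $\avg_I|f|$ over the cells in $[-K-2,K+2]$. Start from $|X|\le K$. With probability $1-o(1)$, we have $|X'|\le K+1$ and $\omega$ is $X$-good with $L=1$. Given such an $\omega$, the resampled value of $V$ has point probabilities $O(1/s)$ and variance $O(s^2)$. Hence, for each fixed $H\ge1$,
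\begin{align}
\label{eqn:smoothing}
\sup_{|X|\le K}|Pf|\le C_KH\,[f]_K+(CH^{-2}+o(1))\|f\|_\infty.
\end{align}

\emph{Eigenvalues.} The min-max principle again gives $\limsup\tau\gamma_j\le\lambda_j$. Let $f_n$ be a normalized eigenfunction for $\gamma_j$. Optional stopping gives
\begin{align*}
f_n(\sigma)=E_\sigma f_n(\sigma_T)+\gamma_jE_\sigma\sum_{k<T}f_n(\sigma_k).
\end{align*}
By Lemma~\ref{lem:return}, for a large fixed $K$ this implies $\|f_n\|_\infty\le2\sup_{|X|\le K}|f_n|$. Lemma~\ref{lem:liminf} bounds $[f_n]_K$. Then \eqref{eqn:smoothing}, with $H$ large, bounds $\|f_n\|_\infty$.

So the convergence in Lemma~\ref{lem:semigroup}(a) holds in $L^2$. Along a subsequence, orthonormal eigenfunctions for $\gamma_0,\dots,\gamma_j$ converge to orthonormal eigenfunctions of $-\cL$, with eigenvalues $\lim\tau\gamma_i$. Hence $\liminf\tau\gamma_j\ge\lambda_j$.

\emph{Starts with $X$ bounded.} Let $p_k(a)$ be the law of $|M|$ after $k$ steps from $a$. Write $p_\infty(a)$ for its stationary law, and set $P_\infty(x,\cdot)=\mu$. Let $|g_n|\le1$ be functions of $|M|$, and let $k_n/\tau\to t\in(0,\infty)$. Along a subsequence, $g_n$ converges weak-$*$ to some $g$, and $P^{k_n-1}g_n$ converges to some $f$ as in Lemma~\ref{lem:liminf}. By self-adjointness, \eqref{eqn:flat} and Lemma~\ref{lem:semigroup}(b), $f=e^{t\cL}g$.

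Apply \eqref{eqn:smoothing} to $P^{k_n-1}g_n-f$, and Lemma~\ref{lem:step}(a) to the continuous function $f$. This shows that $P^{k_n}g_n\to e^{t\cL}g$ uniformly on compact sets. Use optimal $g_n$ for an upper bound and a fixed continuous $g$ for a lower bound. We obtain
\begin{align}
\label{eqn:localTV}
\|p_{k_n}(a_n)-p_{k_n'}(a_n)\|_{TV}\to\|P_t(x,\cdot)-P_{t'}(x,\cdot)\|_{TV}
\end{align}
whenever $a_n/u\to x<\infty$, and either $k_n'/\tau\to t'\in(0,\infty)$ or $k_n'=t'=\infty$.

\emph{Arbitrary starts.} Let $D_n(t)=\max_a\|p_{\lfloor t\tau\rfloor}(a)-p_\infty(a)\|_{TV}$. By \eqref{eqn:localTV}, $\liminf D_n(t)\ge D(t)$. The strong Markov property at $T$, Lemma~\ref{lem:return} and \eqref{eqn:localTV} give, for $\eta>0$ and large $K$,
\begin{align*}
\limsup D_n(t+\eta)&\le D(t)+\frac C{K\eta},\\
\limsup|D_n(t+\eta)-D_n(t)|&\le\frac C{Kt}+\sup_{x\le K,\ t/2\le r\le t}\|P_{r+\eta}(x,\cdot)-P_r(x,\cdot)\|_{TV}.
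\end{align*}
In the first line let $K\to\infty$. In the second let $\eta\to0$ and then $K\to\infty$; the resulting bound is locally uniform in $t$. It follows that $D_n(t)\to D(t)$ and that $D$ is continuous. By \eqref{eqn:coupling}, the worst-case distance of the full chain at time $\lfloor t\tau\rfloor$ lies between $D_n(t)$ and $D_n(t-\eta)+n2^{1-\eta\tau}$. It therefore has the same limit.

\emph{The function $D$.} By \eqref{eqn:generator}, $\cL(-1/x)\le-1/4$ for large $x$. So from any point, $Y$ reaches $[0,K]$ in mean time at most $4/K$. Together with positivity of the transition density, this gives $P_r(x,\cdot)\ge c_r\,\mu(\cdot\mid[0,1])$ for all $x$, with $c_r>0$ for every $r>0$. Hence $D(t+r)\le(1-c_r)D(t)$. Also $D(t)>0$, because $e^{t\cL}$ has a nonconstant eigenfunction with nonzero eigenvalue. Finally $D(0+)=1$, because $P_t(x,\cdot)$ tends weakly to a point mass and $\mu$ has no atoms. So $D$ decreases strictly from $1$ to $0$, and the mixing time asymptotics follow.
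\end{proof}

\end{document}
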